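# Efficient $t$-tests with few unblinded analyses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Separated one-sided hypotheses about the mean of normal paired differences are tested with both error probabilities at most $e^{-A}$, whatever the variance. The absolute differences, which keep the treatment labels concealed, may be monitored continuously. The signs may be revealed at only $k$ analyses, including the final one. For each fixed $k\ge2$ we find the exact order, as $A\to\infty$, of the minimax excess of the expected sample size over the leading term of Hoeffding's bound. The maximum is over a compact rectangle of means and variances that covers the indifference interval. With two analyses the order is $A^{1/2}$, $A^{7/8}$ or $A$, depending on the position of zero among the means. With three it is $(A\log A)^{1/4}$, $A^{7/16}(\log A)^{1/16}$ or $A^{1/2}$, respectively.

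*AMS subject classifications:* primary 62L10; secondary 62F05.

*Keywords and phrases:* multistage hypothesis test, $t$-test, blinded monitoring, minimax lower bound.

## 1. Introduction

Lorden [7] proved that, for separated hypotheses in a one-parameter exponential family, three stages of sampling can match the expected sample size of fully sequential tests to first order, and that two stages in general cannot. Bartroff [1] carried the construction over to the $t$-test. For error probabilities of about $e^{-A}$, both papers bound the excess over Hoeffding's [6] lower bound by $O(\sqrt{A\log A})$. Later work has treated the balance between stages and observations for simple hypotheses [2], clinical trial designs [3], and dependent data [12]. In these papers every look discloses all of the data collected so far.

The example that motivates [1] is a clinical trial with paired treatment and control responses. There one may look at a difference without learning which member of the pair was treated, which amounts to seeing its absolute value. Such blinded looks are much easier to arrange than unblinded ones. Gould and Shih [5] used a blinded look to re-estimate a sample size, and continuous blinded monitoring was studied by Friede and Miller [4] and Xu and Friede [13]. These procedures aim at the size of a fixed-sample test. We know of no earlier bounds on how closely blinded monitoring, combined with a few unblinded analyses, can approach a fully sequential test.

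In this paper blinded looks are free and only the $k$ unblinded analyses are counted. We test $\mu\le\mu_0$ against $\mu\ge\mu_1$ with both error probabilities at most $e^{-A}$ for all variances. The excess over the leading term of Hoeffding's bound is maximized over $\mu\in[\underline\mu,\overline\mu]\supset[\mu_0,\mu_1]$ and a nondegenerate compact interval of variances. Theorems 2.3 and 3.3 give its smallest possible order for every fixed $k\ge2$. With $\ell=\log A$, the first cases are as follows.

| Position of $0$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|
| outside $[\underline\mu,\overline\mu]$ | $A^{1/2}$ | $A^{1/4}\ell^{1/4}$ | $A^{1/8}\ell^{3/8}$ |
| at $\underline\mu$, $\overline\mu$ or $(\mu_0+\mu_1)/2$ | $A^{7/8}$ | $A^{7/16}\ell^{1/16}$ | $A^{7/32}\ell^{9/32}$ |
| anywhere else | $A$ | $A^{1/2}$ | $A^{1/4}\ell^{1/4}$ |

A superiority trial in the setting of [1] has $\underline\mu<\mu_0=0$ and belongs to the last row. There a single blinded look removes the logarithm from the bound $O(\sqrt{A\log A})$. No amount of blinded monitoring lowers the order further or makes two analyses efficient. If efficiency is asked for only at $\mu\ge\mu_0=0$, two analyses are enough, and the best excess has order $A^{7/8}$.

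Several ingredients have known sources. That the last stage of an efficient test must be negligible is Lorden's [7] principle; Lemma 3.1 is a quantitative version for a stage whose length is chosen while it is being sampled. Deliberate undershooting, and the iterated square roots that it produces, appear in [2]. Our fallback stage is Stein's [10]. The exponent $7/8$ reflects the known estimation rate $n^{-1/8}$ in symmetric normal mixtures with unknown scale; see Manole and Ho [8], and Wu and Yang [11] for the method of matching moments.

## 2. Partially blinded $t$-tests

The observations $X_1,X_2,\ldots$ are independent $N(\mu,\sigma^2)$ variables, and $\theta=(\mu,\sigma^2)\in\mathbb R\times(0,\infty)$. Put $Y_i=|X_i|$. Write $f_\theta$ for the density of $X_i$, and $g_\theta$ and $G_\theta$ for the density and distribution function of $Y_i$. The hypotheses are
$$H_0:\mu\le\mu_0\qquad\text{and}\qquad H_1:\mu\ge\mu_1,$$
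where $\mu_0<\mu_1$. Let $\mu_2=(\mu_0+\mu_1)/2$ and $\Delta=(\mu_1-\mu_0)/2$.

Let $U$ be an independent randomization variable, and for $s\le t$ let
$$\mathcal F_{s,t}=\sigma(U,X_1,\ldots,X_s,Y_{s+1},\ldots,Y_t).$$
A *test with $k$ analyses* consists of almost surely finite times $0=T_0\le T_1\le\cdots\le T_k=N$ satisfying
$$\{T_{j-1}=s,\ T_j=t\}\in\mathcal F_{s,t}\qquad(s\le t,\ 1\le j\le k),\tag{2.1}$$
together with a decision, based on $U,X_1,\ldots,X_N$, to reject one of the hypotheses. Thus each analysis is timed using the signs already revealed and all absolute values seen so far. Early stopping is represented by $T_j=\cdots=T_k$. Ordinary $k$-stage tests are special cases.

Let $\mathcal C_k(A)$ be the class of such tests for which
$$P_\theta(\text{reject }H_i)\le e^{-A}\quad\text{for all }\theta\in H_i,\quad i=0,1.\tag{2.2}$$

Given $\theta$, put $\theta_i=(\mu_i,\sigma^2+(\mu-\mu_i)^2)\in H_i$ and
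$$Z_{i,t}=\sum_{j=1}^t\log\frac{f_\theta(X_j)}{f_{\theta_i}(X_j)}\qquad(i=0,1).$$
Under $P_\theta$ this random walk has drift $I_i(\theta)=\frac12\log\{1+(\mu-\mu_i)^2/\sigma^2\}$. With $d(\mu)=|\mu-\mu_2|+\Delta$, define
$$I(\theta)=\max_i I_i(\theta)=\tfrac12\log\{1+d(\mu)^2/\sigma^2\},\qquad n(\theta)=A/I(\theta).$$
Sample sizes will be compared on
$$J=[\underline\mu,\overline\mu]\times[\underline\sigma^2,\overline\sigma^2],\qquad \underline\mu\le\mu_0<\mu_1\le\overline\mu,\quad 0<\underline\sigma<\overline\sigma.$$

Hoeffding's inequality [6], applied with $\theta_0$ and $\theta_1$, gives $E_\theta N\ge n(\theta)-O(\sqrt A)$ on $J$ for every sequential test satisfying (2.2). The variance of $\theta_i$ may exceed $\overline\sigma^2$. For this reason we impose (2.2) at all variances, although [1] assumes the variance bounded. The quantity to be studied is
$$R_k(A)=\inf_{\mathcal C_k(A)}\ \sup_{\theta\in J}\{E_\theta N-n(\theta)\}.$$
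Its order depends on
$$\gamma=\begin{cases}1/2&\text{if }0\notin[\underline\mu,\overline\mu],\\ 7/8&\text{if }0\in\{\underline\mu,\mu_2,\overline\mu\},\\ 1&\text{otherwise.}\end{cases}\tag{2.3}$$
Let $\ell=\log A$, $r_1=\ell(A/\ell)^\gamma$ and $r_{j+1}=\sqrt{r_j\ell}$, and set
$$\rho_2=A^\gamma,\qquad \rho_k=\sqrt{r_{k-2}}=\ell^{1/2}(A/\ell)^{\gamma/2^{k-2}}\quad(k\ge3).\tag{2.4}$$

Throughout, $A$ is sufficiently large, and $c,C$ are positive constants that may change from line to line but do not depend on $A$ or $\theta$. Put
$$m=\big\lceil\tfrac12\min_J n(\theta)\big\rceil,\qquad M=\big\lceil2\max_J n(\theta)\big\rceil.$$
Both are of order $A$. Two auxiliary lemmas are needed for the stopping rule.

**Lemma 2.1.** *Let $\psi$, which may depend on $\theta$, satisfy $|\psi(x)|\le C(1+x^2)$. Uniformly for $\theta\in J$, with $P_\theta$-probability $1-O(A^{-2})$,*
$$\Big|\sum_{i=s+1}^t\{\psi(X_i)-E_\theta\psi(X_1)\}\Big|\le C\big(\sqrt{(t-s)\ell}+\ell\big)\quad\text{for all }0\le s\le t\le M.\tag{2.5}$$
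*For $\psi(x)=x^4$ the same is true of the single pair $(s,t)=(0,m)$.*

*Proof.* The summands are uniformly subexponential. By Bernstein's inequality, each of the $O(A^2)$ inequalities fails with probability $O(A^{-4})$ if $C$ is large.

For $x^4$, replace $X_i^4$ by $X_i^4\wedge\ell^4$. This changes the mean by $O(A^{-1})$, and with probability $1-O(A^{-2})$ it changes none of the $m$ terms. Bernstein's inequality for bounded variables then gives the bound $C(\sqrt{m\ell}+\ell^5)=O(\sqrt{m\ell})$. □

The functions $\log(f_\theta/f_{\theta_i})$ are quadratic polynomials with bounded coefficients. Since $g_\theta(y)=f_\theta(y)+f_\theta(-y)$, it follows that
$$|\log(g_\theta/g_{\theta_i})(y)|\le C(1+y^2).\tag{2.6}$$
Let $V=V_\theta$ be the event that the conclusions of Lemma 2.1 hold for $x^4$ and for
$$x,\quad x^2,\quad \log(f_\theta/f_{\theta_i})(x),\quad \log(g_\theta/g_{\theta_i})(|x|),\quad x^2\operatorname{sech}^2(\mu x/\sigma^2)\qquad(i=0,1).$$
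Then $P_\theta(V^c)=O(A^{-2})$, so the Cauchy–Schwarz inequality gives
$$E_\theta(|W|;V^c)=O(1)\quad\text{whenever }E_\theta W^2=O(A^2).\tag{2.7}$$
This applies in particular to $W=\max_{t\le M}|Z_{i,t}|$. Note also that, for any fixed $\lambda>0$, the right side of (2.5) is at most $\lambda(t-s)+C_\lambda\ell$.

The identities
$$E_\theta Y_1^2=\mu^2+\sigma^2,\qquad 3(E_\theta Y_1^2)^2-E_\theta Y_1^4=2\mu^4\tag{2.8}$$
show that $G_\theta$ determines $|\mu|$ and $\sigma^2$. Now the point of a false hypothesis that is hardest to exclude has an inflated variance, so blinded data carry evidence against it. The next lemma makes this precise. Let $J'\subset\mathbb R\times(0,\infty)$ be a compact neighborhood of $J$, and let $\|\cdot\|$ be the supremum norm.

**Lemma 2.2.** *There is $\eta>0$ with the following property. If $\vartheta=(u,v)\in J'$, and $\theta=(\mu,\sigma^2)$ is any parameter with $|\mu-u|\ge d(u)$, then*
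$$\frac{(\mu-u)^2}{2\sigma^2}\ge I(\vartheta)+\eta\qquad\text{or}\qquad\|G_\theta-G_\vartheta\|\ge2\eta.$$

*Proof.* Otherwise both alternatives fail along a sequence with $\eta\to0$. Pass to a subsequence on which the points of $J'$ converge to some $\vartheta=(u,v)$. The corresponding $G_\theta$ converge weakly to $G_\vartheta$. By tightness the $\theta$ are bounded, so a further subsequence converges, and by (2.8) its limiting variance is $v$. Failure of the first alternative then gives
$$d(u)^2/v\le\log\{1+d(u)^2/v\},$$
which is impossible because $d(u)\ge\Delta>0$. □

The test begins with a blinded estimate $\hat n_0$ of $n(\theta)$. If $\gamma=1$, take $\hat n_0=m$; no look is needed. If $\gamma<1$, there is a sign $\omega\in\{-1,1\}$ such that $n(\mu,\sigma^2)=n(\omega|\mu|,\sigma^2)$ throughout $J$. In this case let $w_p=m^{-1}\sum_1^mY_i^p$ and
$$\tilde u=\{(3w_2^2-w_4)^+/2\}^{1/4}\wedge\max(|\underline\mu|,|\overline\mu|).$$
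Let $\tilde v$ be the point of $[\underline\sigma^2,\overline\sigma^2]$ nearest to $w_2-\tilde u^2$, and put $\hat n_0=n(\omega\tilde u,\tilde v)$.

With $\xi=|w_2-E_\theta Y_1^2|+|w_4-E_\theta Y_1^4|$, we have in all three cases
$$|\hat n_0-n(\theta)|\le CA\,\xi^{2-2\gamma}\qquad(\theta\in J).\tag{2.9}$$
This is trivial if $\gamma=1$ or $\xi\ge1$. Otherwise (2.8) gives $|\tilde u^4-\mu^4|\le C\xi$. Hence $|\tilde u-|\mu||\le C\xi^{1/4}$, and the bound improves to $C\xi$ when $|\mu|$ is bounded away from zero. Since $1/I$ is Lipschitz on compact sets, (2.9) follows.

For $t\ge m$ let $\hat\theta_t=(\overline X_t,\hat\sigma_t^2)$ be the maximum likelihood estimate, and put
$$a=A+2\ell,\qquad \Lambda_t=tI(\hat\theta_t),\qquad \hat n_t=a/I(\hat\theta_t).$$
Here $\Lambda_t$ is the larger of the two generalized log likelihood ratios used in [1]. Write $\langle x\rangle=m\vee(\lceil x\rceil\wedge M)$. Given constants $B,B'\ge1$, the interim analyses are made at
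$$T_j=T_{j-1}\vee\langle\hat n_{T_{j-1}}-Br_j\rangle\quad(1\le j\le k-2),\qquad T_{k-1}=T_{k-2}\vee\langle\hat n_{T_{k-2}}\rangle.$$
Write $T=T_{k-1}$, and let
$$D=(a-\Lambda_T)^+,\qquad b=\lceil(D+\ell)/\eta^2\rceil,$$
$$N^*=\big(M+\lceil(a+\ell)/\eta^2\rceil\big)\vee\lceil B'A\hat\sigma_m^2\rceil.$$
Note that $N^*\ge T+b$. The test ends in one of two ways.

**(a)** If $\hat\theta_T\in J'$ and $D\le\eta T$, observe $Y_{T+1},\ldots,Y_{T+b}$ and form their empirical distribution function $F$. If $\|F-G_{\hat\theta_T}\|\le\eta$, stop with $N=T+b$. Reject $H_0$ if $\overline X_T\ge\mu_2$, and reject $H_1$ otherwise.

**(b)** In every other case continue to $N=N^*$. Reject $H_0$ if $\overline X_{N^*}\ge\mu_2$, and reject $H_1$ otherwise.

This rule satisfies (2.1). It uses at most two blinded looks, and at most one when $\gamma=1$.

**Theorem 2.3.** *Fix $k\ge2$. If $B$ and $B'$ are large enough, then for all large $A$ the test belongs to $\mathcal C_k(A)$, and*
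$$E_\theta N\le n(\theta)+O(\rho_k)\quad\text{uniformly for }\theta\in J.$$

*Proof.* We use the Dvoretzky–Kiefer–Wolfowitz inequality in Massart's [9] form: the empirical distribution function $F$ of $b$ independent observations from $G$ satisfies $P(\|F-G\|\ge x)\le2e^{-2bx^2}$.

*Error probabilities.* Let $\theta\in H_0$ have any variance; the argument for $H_1$ is symmetric. Given $\hat\sigma_m^2$, the mean $\overline X_{N^*}$ is $N(\mu,\sigma^2/N^*)$. So the probability of an error under (b) is at most
$$E_\theta\exp\{-N^*\Delta^2/(2\sigma^2)\}\le(1+B'A\Delta^2/m)^{-(m-1)/2}\le e^{-A}/2$$
for large $B'$.

An error under (a) with $T=t$ requires $\overline X_t-\mu\ge d(\overline X_t)$, so Lemma 2.2 applies with $\vartheta=\hat\theta_t$. Its first alternative gives
$$t(\overline X_t-\mu)^2/(2\sigma^2)\ge\Lambda_t+\eta t\ge a,$$
an event of probability at most $e^{-a}$.

Under its second alternative, stopping requires $\|F-G_\theta\|\ge\eta$. Given $X_1,\ldots,X_t$, this has probability at most $2e^{-2D}\le2e^{-2(a-L_t)^+}$, where
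$$L_t=(t/2)\log\{1+(\overline X_t-\mu)^2/\hat\sigma_t^2\}\ge\Lambda_t.$$
The variable $e^{-2L_t/t}$ has the $\mathrm{Beta}((t-1)/2,1/2)$ law, which is stochastically larger than $\mathrm{Beta}((t-1)/2,1)$. Therefore $P_\theta(L_t\ge x)\le e^{a/m}e^{-x}$ for $x\le a$, and
$$E_\theta e^{-2(a-L_t)^+}=\int_0^\infty2e^{-2y}P_\theta(L_t\ge a-y)\,dy\le Ce^{-a}.$$
Summing over $m\le t\le M$ bounds the probability of an error under (a) by $CMe^{-a}\le e^{-A}/2$.

*Accuracy of the last interim analysis.* Now let $\theta\in J$. We show that
$$E_\theta(|T-\hat n_T|;V)\le C\rho_k.\tag{2.10}$$
Let $S_t$ be the centered partial sums of $(X_i,X_i^2)$. As a function of the first two moments, $1/I$ is locally Lipschitz. Hence, on $V$ and for $m\le s\le t\le M$,
$$|\hat n_t-n(\theta)|\le C(|S_t|+\ell)\le C\sqrt{A\ell},\tag{2.11}$$
$$|\hat n_t-\hat n_s|\le C|S_t-S_s|+C(t-s)|S_s|/A\le C\big(\sqrt{(t-s)\ell}+\ell\big).\tag{2.12}$$
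In particular $m<\hat n_t<M$ on $V$. We also have $E_\theta\xi\le CA^{-1/2}$ and, by Doob's inequality, $E_\theta\max_{t\le M}|S_t|\le C\sqrt A$. For $k=2$, (2.10) follows from these bounds, (2.9), (2.11) and Jensen's inequality.

For $k\ge3$ we claim that, on $V$,
$$0\le\hat n_{T_j}-T_j\le2Br_j\qquad(1\le j\le k-2).\tag{2.13}$$
The proof is by induction, and rests on the bound
$$|\hat n_{T_j}-\hat n_{T_{j-1}}|\le Br_j-1.\tag{2.14}$$
For $j=1$ the left side is at most $Cr_1$, by (2.9), (2.11) and the fact that $\xi\le C\sqrt{\ell/A}$ on $V$. For $j>1$ the induction hypothesis gives $T_j-T_{j-1}\le2Br_{j-1}$, so by (2.12) the left side is at most $C\sqrt B\,r_j$. These constants do not depend on $B$, so (2.14) holds for large $B$.

If $T_j=\lceil\hat n_{T_{j-1}}-Br_j\rceil$, then (2.13) follows from (2.14). By (2.14) this ceiling is less than $M$. So the only other possibility is that $T_j$ exceeds it and equals $m$ or $T_{j-1}$. The upper bound in (2.13) then still holds, and the lower bound follows from $\hat n_m>m$ or from the induction hypothesis.

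Put $s=T_{k-2}$ and $r=r_{k-2}$. On $V$ we now have $T=\lceil\hat n_s\rceil\le s+2Br+1$. By (2.12),
$$|T-\hat n_T|\le1+C\max_{0\le h\le2Br+1}|S_{s+h}-S_s|+C(r/A)\max_{t\le M}|S_t|.$$
Since $s$ is a stopping time and $r\le A$, the right side has expectation $O(\sqrt r)$. This proves (2.10).

*Expected sample size.* Choose $i$ with $I_i(\theta)=I(\theta)$. Maximizing the likelihood, first over all parameters and then over those with mean $\mu_i$, gives
$$Z_{i,t}\le\Lambda_t+\frac t2(x_t-1-\log x_t),\qquad x_t=\frac{\sum_1^t(X_j-\mu_i)^2}{t\{\sigma^2+(\mu-\mu_i)^2\}}.$$
On $V$ we have $x_T=1+O(\sqrt{\ell/A})$, so the last term at $t=T$ is $O(\ell)$. Also $\Lambda_T-a=I(\hat\theta_T)(T-\hat n_T)$. Wald's identity, (2.7) and (2.10) now yield
$$I(\theta)E_\theta T=E_\theta Z_{i,T}\le A+C\rho_k,\qquad E_\theta(D;V)\le C\rho_k.$$

On $V$ we have $\hat\theta_T\in J'$, $\|G_{\hat\theta_T}-G_\theta\|\le\eta/4$ and $N^*\le CA$. So on $V$, case (b) requires $D>\eta m$ or $\|F-G_\theta\|\ge3\eta/4$. The probability of this is at most $C\rho_k/A+2e^{-\ell}$. Consequently
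$$E_\theta N\le E_\theta T+E_\theta(b;V)+CA\,(\rho_k/A+e^{-\ell})+E_\theta(N^*;V^c)\le n(\theta)+C\rho_k.\qquad\square$$

## 3. Converse results and extensions

We now show that continuous blinded monitoring cannot improve the order in Theorem 2.3. Given $\theta\in J$ with $\mu\ne\mu_2$, let $\mu_i$ be the farther of $\mu_0,\mu_1$ from $\mu$, and write $Z_t=Z_{i,t}$. Call $\theta$ *regular* if
$$\delta:=|\mu-\mu_2|\ge A^{-1/3}\qquad\text{and}\qquad\mu(\mu-\mu_i)\ge-\underline\sigma^2/2.$$
The second condition holds when $|\mu|$ is small. It also holds at the point $\theta^\circ$ whose variance is $\overline\sigma^2$ and whose mean is an endpoint of $[\underline\mu,\overline\mu]$ of largest absolute value. At $\theta^\circ$ we have $\delta\ge\Delta$.

The coefficient of $x$ in $\log(f_\theta/f_{\theta_i})(x)$ is
$$\beta=\frac{(\mu-\mu_i)\{\sigma^2+\mu(\mu-\mu_i)\}}{\sigma^2\{\sigma^2+(\mu-\mu_i)^2\}},$$
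so $|\beta|\ge c$ at regular points. Given $Y_1=y$, the log odds of a positive sign under $\theta$ and under $\theta_i$ differ by $2\beta y$. The chain rule for Kullback–Leibler information and compactness therefore give, at regular points,
$$K(\theta):=E_\theta\log(g_\theta/g_{\theta_i})(Y_1)\le I(\theta)-c.\tag{3.1}$$

Let $\tau=M\wedge\min\{t:Z_t\ge A\}$. On $V$ we have $A\le Z_\tau\le A+C\ell$ and $|\tau-n(\theta)|\le C\sqrt{A\ell}$. Moreover, on $V$ and for $t\le M$,
$$Z_t-A\le C(t-\tau)^++C\ell,\qquad A-Z_t\le C(\tau-t)^++C\ell.\tag{3.2}$$
Wald's identity and (2.7) give $E_\theta\tau\ge n(\theta)-C$.

The first lemma says that a test pays for missing $\tau$ with its last interim analysis, whether it is late or early.

**Lemma 3.1.** *There are constants $c,C_0>0$ such that the following holds for every test in $\mathcal C_k(A)$, $k\ge1$, and every regular $\theta$. With $\mathcal E(\theta)=E_\theta N-n(\theta)+C_0\ell$,*
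$$E_\theta(N-\tau)^+\le\mathcal E(\theta),\tag{3.3}$$
$$c\,E_\theta\big(|T_{k-1}-\tau|\wedge\delta A\big)\le\mathcal E(\theta).\tag{3.4}$$

*Proof.* Since $N-\tau\ge-M$ and $E_\theta\tau\ge n(\theta)-C$, it suffices to prove that
$$N-\tau\ge c\big(|T_{k-1}-\tau|\wedge\delta A\big)-C\ell\tag{3.5}$$
with probability $1-O(A^{-2})$. By symmetry assume $\mu>\mu_2$, so that $Z_t=Z_{0,t}$ and $I_1(\theta)\le I(\theta)-c\delta$.

Let $h=\lfloor\varepsilon\delta A\rfloor$ and $n_\pm=\lfloor n(\theta)\rfloor\pm h$, where $\varepsilon$ is a small constant chosen below. Since $\sqrt{A\ell}=o(h)$, on $V$ we have $n_-+h/2\le\tau\le n_+-h/2$ and
$$Z_{0,t}\le A-2\ell\quad(t<n_-),\qquad Z_{1,t}\le A-c_1\delta A\quad(t\le n_+).\tag{3.6}$$
Here $c_1>0$ does not depend on $\varepsilon$, provided $\varepsilon$ is small. A change of measure and (2.2) give
$$P_\theta(\text{reject }H_i,\ Z_{i,N}\le A-2\ell)\le A^{-2}\qquad(i=0,1).$$
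Thus $P_\theta(N<n_-)=O(A^{-2})$. On $V\cap\{N>n_+\}$ we have $N-\tau\ge h/2$, and (3.5) holds.

It remains to consider $n_-\le N\le n_+$. Put $T'=T_{k-1}\vee n_-$. By (2.1), the disjoint events
$$E_{s,t}=\{T'=s,\ N=t\},\qquad n_-\le s\le t\le n_+,$$
belong to $\mathcal F_{s,t}$. The log likelihood ratio of $\theta$ to $\theta_i$ on $\mathcal F_{s,t}$ is
$$W_i(s,t)=Z_{i,s}+\sum_{j=s+1}^t\log(g_\theta/g_{\theta_i})(Y_j).$$
Call an outcome in $E_{s,t}$ *forced* if all $2^{t-s}$ choices of signs for $X_{s+1},\ldots,X_t$ lead to rejection of $H_0$. This property is $\mathcal F_{s,t}$-measurable.

We first show that unforced outcomes are rare. On $V$,
$$Z_{1,s}\le A-c_1\delta A\qquad\text{and}\qquad\sum_{j=s+1}^t(1+Y_j^2)\le C_1h.\tag{3.7}$$
Let $Q_{s,t}\in\mathcal F_{s,t}$ be the set of unforced outcomes in $E_{s,t}$ that satisfy (3.7), and let $Q=\bigcup Q_{s,t}$. By (2.6), on $Q_{s,t}$ we have
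$$W_1(s,t)\le A-c_1\delta A+C_2h.$$
Under $\theta_1$, each sign has conditional probability at least $e^{-C(1+Y_j^2)}$ given $Y_j$. So on $Q_{s,t}$ each choice of the $t-s$ signs has conditional probability at least $e^{-C_2h}$. The constants $C_1,C_2$ can be chosen independently of $\varepsilon$.

On $Q_{s,t}$ at least one choice of signs rejects $H_1$. Hence (2.2) implies $P_{\theta_1}(Q)\le e^{C_2h-A}$. Changing measure on each $Q_{s,t}$ gives
$$P_\theta(Q)\le\exp(2C_2h-c_1\delta A)\le A^{-2},$$
once $\varepsilon\le c_1/(4C_2)$.

The forced outcomes have total $P_{\theta_0}$-probability at most $e^{-A}$. Those among them with $W_0(T',N)\le A-2\ell$ therefore have $P_\theta$-probability at most $A^{-2}$. After discarding events of probability $O(A^{-2})$, we may thus assume that $V$ occurs and that $W_0(T',N)>A-2\ell$.

If $T'>\tau$, then $T'=T_{k-1}$, and (3.5) follows from $N\ge T_{k-1}$. If $T'\le\tau$, then (2.5) gives, for any fixed $\lambda>0$,
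$$A-2\ell<W_0(T',N)\le A-\{I(\theta)-\lambda\}(\tau-T')+\{K(\theta)+\lambda\}(N-T')+C_\lambda\ell.$$
By (3.1), a small $\lambda$ yields $N-T'\ge(1+c)(\tau-T')-C\ell$. Finally $\tau-T'\ge(\tau-T_{k-1})\wedge(h/2)$, and (3.5) follows. □

The second lemma limits how much closer to $\tau$ one analysis can come than its predecessor.

**Lemma 3.2.** *Fix $0<\kappa<1$ and $1\le j\le k$. For each $A$ take a test in $\mathcal C_k(A)$, a regular $\theta$ and a number $r\ge A^\kappa$. Suppose that $P_\theta(\tau-T_{j-1}\ge r)\to1$. Then, for some $c>0$:*

*(i) $P_\theta(|T_j-\tau|\ge c\sqrt r)\ge1/2$ for large $A$;*

*(ii) if also $\mathcal E(\theta)\le A^{-\kappa}\sqrt r$, then $P_\theta(\tau-T_j\ge c\sqrt{r\ell})\to1$.*

*Proof.* Let $\mathcal G$ be generated by $U$, the entire sequence $Y_1,Y_2,\ldots$, the time $T_{j-1}$, and $X_1,\ldots,X_{T_{j-1}}$. By (2.1), $T_j$ is $\mathcal G$-measurable. Given $\mathcal G$, the $X_i$ with $i>T_{j-1}$ are independent, each with its conditional law given $Y_i$.

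Put $s=T_{j-1}\wedge M$ and $t=T_j\wedge M$. Then
$$Z_t=\zeta+\beta\sum_{i=s+1}^t\{X_i-E_\theta(X_i\mid Y_i)\},$$
where $\zeta$ is $\mathcal G$-measurable. The conditional variance of $Z_t$ is
$$\nu^2=\beta^2\sum_{i=s+1}^tY_i^2\operatorname{sech}^2(\mu Y_i/\sigma^2).$$
By (2.5), for suitable constants the event
$$\Omega=\{\nu^2\ge cr,\ \max_{i\le M}Y_i^2\le C\ell\}\in\mathcal G$$
contains $V\cap\{t-s\ge r/2\}$. If $t-s<r/2$ and $\tau-T_{j-1}\ge r$, then $\tau-T_j\ge r/2$, which is more than either conclusion asks. So it suffices to bound the probability that the conclusions fail on $\Omega$. There the Berry–Esseen inequality gives
$$\sup_x|P_\theta(Z_t\le\zeta+x\nu\mid\mathcal G)-\Phi(x)|\le C\sqrt{\ell/r}\le C\sqrt\ell\,A^{-\kappa/2}.\tag{3.8}$$

By (3.8), on $\Omega$ the event $|Z_t-A|\le\nu/10$ has conditional probability at most $1/10$. Together with (3.2), this proves (i).

For (ii), let $x=\sqrt{\kappa\ell/2}$ and $\Omega_1=\Omega\cap\{\zeta\ge A-x\nu\}$. Since $1-\Phi(x+1)=A^{-\kappa/4+o(1)}$, (3.8) shows that
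$$P_\theta(Z_t\ge A+\nu\mid\mathcal G)\ge A^{-\kappa/3}\quad\text{on }\Omega_1.$$
On $V\cap\Omega$, the inequality $Z_t\ge A+\nu$ implies $N-\tau\ge c\sqrt r$, by (3.2). Markov's inequality and (3.3) therefore give
$$A^{-\kappa/3}P_\theta(\Omega_1)\le CA^{-\kappa}+P_\theta(V^c),$$
so $P_\theta(\Omega_1)\to0$. On $\Omega\setminus\Omega_1$, Chebyshev's inequality gives $Z_t\le A-x\nu/2$ with conditional probability at least $1-4/x^2$. On $V$ this implies $\tau-t\ge c\sqrt{r\ell}$, by (3.2), and then $t=T_j$. □

**Theorem 3.3.** *For every fixed $k\ge2$ there are constants $0<c<C<\infty$, depending on $k,\mu_0,\mu_1$ and $J$, such that*
$$c\rho_k\le R_k(A)\le C\rho_k$$
*for all large $A$, where $\rho_k$ is given by (2.3) and (2.4).*

*Proof.* The upper bound is Theorem 2.3. For each $A$ choose a test in $\mathcal C_k(A)$ whose maximum excess is at most $R_k(A)+1$. Then $\mathcal E(\theta)\le C\rho_k$ on $J$. Since $\ell=o(\rho_k)$, it is enough to find a point with $\mathcal E(\theta)\ge c\rho_k$.

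We begin with the first analysis. This will settle the case $k=2$, and for $k\ge3$ it will produce a regular $\theta$, possibly depending on $A$, with
$$P_\theta(\tau-T_1\ge cr_1)\to1.\tag{3.9}$$

*The case $\gamma=1/2$.* Take $\theta=\theta^\circ$, and apply Lemma 3.2 with $j=1$ and $r=m$. For $k=2$, part (i) and (3.4) give $\mathcal E(\theta)\ge c\sqrt A$. For $k\ge3$ we have $\rho_k\le(A\ell)^{1/4}$, so part (ii) gives (3.9).

*The cases $\gamma>1/2$.* We construct two regular points that have different values of $n(\theta)$ but are hard to distinguish from blinded data.

If $\gamma=1$, then $0$ is interior to $[\underline\mu,\overline\mu]$ and $\mu_2\ne0$. Take the points $(\pm u,\overline\sigma^2)$, with $u>0$ a small constant. They give $Y_1$ the same law, and $d(u)\ne d(-u)$.

If $\gamma=7/8$, take the points $\vartheta_u$ and $\vartheta_{2u}$, where
$$\vartheta_x=(\omega x\overline\sigma,\ (1-x^2)\overline\sigma^2),\qquad A^{-1/8}\le u=o(1).$$
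The sign $\omega$ is chosen so that both lie in $J$. The function $x\mapsto I(\vartheta_x)$ has a nonzero right derivative at $0$. Under $\vartheta_x$, the density of $Y_1/\overline\sigma$ relative to the standard half-normal law is
$$p_x(y)=(1-x^2)^{-1/2}\exp\Big\{-\frac{x^2(1+y^2)}{2(1-x^2)}\Big\}\cosh\frac{xy}{1-x^2}.$$
This is even in $x$, and its coefficient of $x^2$ is $\frac12-\frac12(1+y^2)+\frac12y^2=0$. For $|x|\le1/4$, both $|\partial_x^4p_x(y)|$ and $1/p_x(y)$ are at most $Ce^{y^2/10}$. Taylor's theorem gives $|p_x(y)-1|\le Cx^4e^{y^2/10}$. The chi-square divergence between the two laws of $Y_1$, in either direction, is therefore at most
$$Cu^8\int_0^\infty e^{3y^2/10-y^2/2}\,dy=O(u^8).$$

In both cases we have regular points $\theta,\theta'$, each with $\delta\ge cu$, which can be labeled so that
$$n(\theta)-n(\theta')\ge cuA.$$
Let $\Gamma$ be the second moment under $P_{\theta'}$ of the likelihood ratio $dP_\theta/dP_{\theta'}$ on $\mathcal F_{0,M}$. Then $\Gamma=1$ if $\gamma=1$, and $\Gamma\le\exp(CAu^8)$ if $\gamma=7/8$.

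Put $\bar n=\{n(\theta)+n(\theta')\}/2$. The event $\{T_1>\bar n\}$ belongs to $\mathcal F_{0,M}$, so the Cauchy–Schwarz inequality gives
$$P_\theta(T_1>\bar n)^2\le\Gamma\,P_{\theta'}(T_1>\bar n).\tag{3.10}$$
Let $\tau'$ be the analogue of $\tau$ for $\theta'$. Since $\sqrt{A\ell}=o(uA)$,
$$\tau\ge\bar n+cuA\ \text{ on }V_\theta,\qquad\tau'\le\bar n-cuA\ \text{ on }V_{\theta'}.\tag{3.11}$$

For $k=2$, choose $u=A^{-1/8}$ when $\gamma=7/8$. In both cases $\Gamma$ is bounded and $uA$ has order $A^\gamma$. By (3.10), either $P_\theta(T_1\le\bar n)\ge1/2$ or $P_{\theta'}(T_1>\bar n)\ge1/(4\Gamma)$. By (3.11) and (3.4), one of $\mathcal E(\theta)$ and $\mathcal E(\theta')$ is at least $cA^\gamma$.

For $k\ge3$, choose $u=\varepsilon(\ell/A)^{1/8}$ when $\gamma=7/8$, with the constant $\varepsilon$ so small that $\Gamma\le A^{1/4}$. In both cases $uA$ has order $r_1$. Since $\rho_k\le\sqrt{r_1}$, (3.3) and (3.11) give
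$$P_{\theta'}(T_1>\bar n)\le C\rho_k/r_1+O(A^{-2})\le CA^{-7/16}.$$
Now (3.10) shows that $P_\theta(T_1>\bar n)\to0$, and (3.9) follows from (3.11).

*The later analyses.* Let $k\ge3$, and let $\theta$ satisfy (3.9). For $2\le j\le k-2$,
$$\mathcal E(\theta)/\sqrt{r_{j-1}}\le C\sqrt{r_j/r_{j-1}}=C(\ell/r_{j-1})^{1/4},$$
which is bounded by a negative power of $A$. Repeated use of Lemma 3.2(ii), with $\kappa$ small, therefore gives
$$P_\theta(\tau-T_{k-2}\ge cr_{k-2})\to1.$$
By Lemma 3.2(i), $|T_{k-1}-\tau|\ge c\sqrt{r_{k-2}}=c\rho_k$ with probability at least $1/2$. Since $\delta A\ge A^{2/3}\ge\rho_k$, (3.4) yields $\mathcal E(\theta)\ge c\rho_k$. □

**Corollary 3.4.** *The least $k$ for which tests in $\mathcal C_k(A)$ can satisfy $E_\theta N\le(1+o(1))n(\theta)$ uniformly on $J$ is two if $\gamma<1$, and three if $\gamma=1$.*

*Proof.* Taking $k=1$ and $\theta=\theta^\circ$ in (3.4) gives $R_1(A)\ge cA$. The rest is Theorem 3.3. □

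The exponent $7/8$ is due to the range of variances. If $\underline\sigma=\overline\sigma$, with (2.2) unchanged, then Theorem 3.3 holds with $3/4$ in place of $7/8$ in (2.3). Two changes are needed in that case. For the upper bound, replace the fourth root in $\tilde u$ by $\{(w_2-\overline\sigma^2)^+\}^{1/2}$, which gives (2.9) with exponent $1/2$. For the lower bound, use $\vartheta_x=(\omega x\overline\sigma,\overline\sigma^2)$. Then $p_x(y)=e^{-x^2/2}\cosh xy$ and $\Gamma\le\exp(CAu^4)$, and one takes $u=A^{-1/4}$ or $u=\varepsilon(\ell/A)^{1/4}$. The bound $CA^{-7/16}$ becomes $CA^{-3/8}$, which still suffices.

The lower bounds use (2.2) only at the points $\theta_i$. They therefore remain valid if the error probabilities are controlled only for variances in $[\underline\sigma^2,\overline\sigma^2+(\overline\mu-\underline\mu)^2]$. The upper bounds rely on normality, since both blinded looks use the shape of $G_\theta$, and their constants may be large. We have not determined the best constants, nor treated unequal error bounds.
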